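\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title[Attainable rates for the de Haan--Resnick estimator]{Attainable rates in the Gumbel limit of the de Haan--Resnick estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The de Haan--Resnick estimator is built on the gap between the largest and the $(k+1)$-th largest of $n$ independent observations. We ask how fast its law can approach the Gumbel law, in Kolmogorov distance and with the best norming constants. We assume that $k=k_n\to\infty$ is regularly varying with index less than one and has increments $o(\sqrt{k_n})$. Then no distribution in the Gumbel domain of attraction, smooth or not, achieves the rate $o(1/k_n)$. Under the hypotheses of Lo's limit theorem, whose limit is $\lambda$ times a Gumbel variable, we find all attainable nonincreasing rates $\delta_n$ when $\lambda>0$. For $\lambda=1$ they are those with $\liminf k_n\delta_n>0$ and $\sum\delta_n/n=\infty$. For $\lambda<1$ they are those with $\liminf\delta_n\log k_n>0$, and we obtain the best constant. Examples show that the rate $o(1/k_n)$ becomes possible in the Gumbel domain if either index one or increments $O(\sqrt{k_n})$ are allowed.
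\end{abstract}

\maketitle

\section{Introduction and results}\label{sec1}

A tail of Zipf's type, $\Pp(Z>x)\approx Cx^{-1/c}$, is usually fitted from the largest observed values of $X=\log Z$. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent copies of $X$, with distribution function $F$ and quantile function $Q$. De Haan and Resnick \cite{HR80} estimated $c$ by
\[
T_n=(X_{n,n}-X_{n-k,n})/\log k,\qquad k=k_n\to\infty,\quad k_n/n\to0,
\]
and obtained the Gumbel law $\Lambda(x)=\exp(-e^{-x})$ as its limit law. Lo \cite{Lo} studied the boundary case $c=0$.

To state his result, recall that $F$ is in the Gumbel domain of attraction $D(\Lambda)$ if and only if, for some positive function $r$,
\[
\{Q(1-ue^{-x})-Q(1-u)\}/r(u)\to x\quad\text{as }u\downarrow0,\qquad x\in\mathbb R
\]
(see \cite[Theorem 1.1.6]{HF}). The function $r$ is slowly varying and unique up to asymptotic equivalence. Lo's hypotheses are
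\begin{align*}
&F(\log(\cdot))\in D(\Lambda),\tag{H1}\\
&F\text{ is continuous and strictly increasing near its right endpoint},\tag{H2}\\
&\lambda_n:=r(1/n)/r(k_n/n)\to\lambda.\tag{$Kr(\lambda)$}
\end{align*}
Condition (H1) means that $F\in D(\Lambda)$ and $r(u)\to0$, and it forces $\lambda\le1$ (Lemma \ref{l1}). Lo proves that $T_n\log k/r(k/n)$, suitably centered, converges in law to $\lambda$ times a Gumbel variable. He works out examples with $k=[(\log n)^\ell]$, simulates with $k=[n^{1/2}]$, and proposes to base tests on $T_n$.

Our question is how accurate this Gumbel approximation can be. To allow every choice of norming constants, we put
\[
\Delta_n=\inf_{a>0,\ b\in\mathbb R}\ \sup_x|\Pp(T_n\le ax+b)-\Lambda(x)|.
\]

For the maximum alone, the corresponding question has a long history. The best rate for normal samples is $1/\log n$ (Hall \cite{Hall}; see also Ma and Tian \cite{MT}). Exact rates under smoothness or second-order conditions are given by Cohen \cite{Cohen} and by de Haan and Resnick \cite{HR96}. Converse results are due to Balkema and de Haan \cite{BH90} and to Falk and Marohn \cite{FM}. The closest work is that of Rootz\'en \cite{Ro}, who lets the distribution vary. He shows that maxima can converge at any exponential rate, and no faster unless $F$ is itself an extreme value law. We know of no earlier result of this kind for $T_n$, and the answer is quite different.

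Our standing assumption, for some $0\le\alpha<1$, is
\begin{equation*}
k_n\to\infty,\quad (k_n)\text{ is regularly varying with index }\alpha,\quad k_{n+1}-k_n=o(\sqrt{k_n}).\tag{$K_\alpha$}
\end{equation*}
The increment condition comes from Balkema and de Haan's theory of order statistics \cite{BH78}. Both $[(\log n)^\ell]$, $\ell>0$, and $[n^\alpha]$, $0<\alpha<1$, are covered. Define the positive constants
\[
J_\alpha=\int_0^1\frac{du}{1-\alpha u},\qquad
\kappa=\min_{a,b}\ \sup_x\ \Lambda'(x)\Big|\frac{x^2}2-ax-b\Big|.
\]
The function $x^2\Lambda'(x)/2$ is the classical penultimate correction for maxima \cite{Cohen}. None of our lower bounds assumes continuity of $F$ or a second-order condition.

\begin{theorem}\label{t1}
Let $k$ satisfy $(K_\alpha)$.

(i) For every $F\in D(\Lambda)$,
\[
|\log\lambda_n|\le\Big(\frac{J_\alpha}\kappa+o(1)\Big)\max_{n/k_n\le m\le n}\Delta_m\log k_m+o(1).
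\]
In particular, $(Kr(\lambda))$ implies
\begin{equation}\label{logbound}
\limsup_{n\to\infty}\Delta_n\log k_n\ge\kappa|\log\lambda|/J_\alpha .
\end{equation}

(ii) For each $0<\lambda<1$, equality holds in \eqref{logbound} for some $F$ satisfying (H1), (H2) and $(Kr(\lambda))$.
\end{theorem}

The main result is the following one, which includes the case $\lambda=1$.

\begin{theorem}\label{t2}
Let $0\le\alpha<1$ and $0<\lambda<\infty$, $\lambda\ne1/2$. There is a constant $c(\alpha,\lambda)>0$ such that, whenever $F\in D(\Lambda)$ and $(K_\alpha)$ and $(Kr(\lambda))$ hold,
\[
\liminf_{n\to\infty}\ k_n\max_{n\le m\le2n}\Delta_m\ge c(\alpha,\lambda).
\]
\end{theorem}

These bounds lead to all the monotone rates that are possible in Lo's theorem.

\begin{theorem}\label{t3}
Let $k$ satisfy $(K_\alpha)$, let $0<\lambda\le1$, and let $\delta_n>0$ be nonincreasing with limit $0$. There exists $F$ satisfying (H1), (H2), $(Kr(\lambda))$ and $\Delta_n=O(\delta_n)$ if and only if

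(i) in the case $\lambda=1$: $\liminf k_n\delta_n>0$ and $\sum_n\delta_n/n=\infty$;

(ii) in the case $\lambda<1$: $\liminf\delta_n\log k_n>0$.

\noindent The conditions remain necessary without (H2).
\end{theorem}

\begin{corollary}\label{c1}
If $k$ satisfies $(K_\alpha)$, then $\limsup k_n\Delta_n\ge c(\alpha,1)$ for every $F\in D(\Lambda)$. For exponential $X$ we have $\Delta_n=O(1/k_n)$.
\end{corollary}

\begin{corollary}[Particular cases]\label{c2}\leavevmode

1) Let $k=[(\log n)^\ell]$ and $p>0$. Some $F$ satisfying (H1) and (H2) has $\Delta_n=O((\log n)^{-p})$ if and only if $p\le\min(\ell,1)$.

2) Under (H1) and $(K_\alpha)$, the rate $O((\log n)^{-p})$ is impossible for $p>1$.

3) Let $k=[n^{1/2}]$ and let $e^X$ be standard exponential, as in Lo's simulation. Then $\lambda=1/2$ and $\limsup\Delta_n\log n=\kappa$. No $F\in D(\Lambda)$ satisfying $(Kr(1/2))$ gives a smaller value.
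\end{corollary}

Finally, the restrictions in Theorem \ref{t2} are needed.

\begin{theorem}\label{t4}\leavevmode

(i) For $k=[n^{1/2}]$ there is an $F$ satisfying (H1), (H2) and $(Kr(1/2))$ such that $\max_{n\le m\le2n}\Delta_m=O(k_n^{-3/2})$ along a subsequence.

(ii) For the Zipf law $\Pp(e^X\ge j)=1/j$ on the positive integers, there is a sequence $k_n\sim Cn^{2/3}$ with $k_{n+1}-k_n=O(\sqrt{k_n})$ and $\Delta_n=o(1/k_n)$.

(iii) For $k=[n/\log n]$ there is an $F$ with $\Delta_n=O(1/n)=o(1/k_n)$.

\noindent In (ii) and (iii), $F\in D(\Lambda)$ and $\lambda=1$.
\end{theorem}

\begin{remark}
Here is why Theorem \ref{t2} cannot be read off a standard expansion. Suppose that $t\mapsto Q(1-e^{-t})$ has slope $1$ near $\log n$ and slope $s$ near $\log(n/k)$. After centering, the error term of order $1/k$ is then proportional to $(s-1)^2-1$, which vanishes for $s=0$ and for $s=2$. A quantile function may alternate between these two slopes on short intervals and still have average slope $1$. We must show that no such fine structure cancels the error for all sample sizes between $n$ and $2n$. By Theorem \ref{t4}(ii), cancellation does become possible once $k$ may jump by $O(\sqrt k)$.
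\end{remark}

Theorems \ref{t1}--\ref{t3} and the corollaries are proved in Section \ref{sec2}. The examples of Theorem \ref{t4} are in Section \ref{sec3}.

\section{Proofs of the results}\label{sec2}

\subsection{Notation and three lemmas}
The letter $C$ denotes constants, $N$ is a standard normal variable, and
\begin{gather*}
V(t)=Q(1-e^{-t}),\quad\rho(t)=r(e^{-t}),\quad H=-\log(1-F),\\
t_n=\log(n/k_n),\quad L(t)=\log k_{[e^t]}.
\end{gather*}
Thus $V(t)\le y$ if and only if $t\le H(y)$, and $\lambda_n=\rho(\log n)/\rho(t_n)$. For $F\in D(\Lambda)$ we have, locally uniformly in $x$ as $t\to\infty$,
\begin{equation}\label{pi}
\{V(t+x)-V(t)\}/\rho(t)\to x,\qquad\rho(t+x)/\rho(t)\to1.
\end{equation}
Iterating the second relation gives $\lambda_n=k_n^{o(1)}$. If $V'=\rho>0$ for large $t$, with $\rho$ locally absolutely continuous and $\rho'/\rho\to0$, then \eqref{pi} and (H2) hold.

Under $(K_\alpha)$, uniformly for $n\le m\le2n$,
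\begin{equation}\label{steps}
t_m=t_n+(1-\alpha)\log(m/n)+o(1),\qquad t_{m+1}-t_m=o(k_n^{-1/2}).
\end{equation}
Also $L(t+x)-L(t)\to\alpha x$ locally uniformly. Hence, uniformly for $0\le u\le1$,
\begin{equation}\label{L}
\frac{L(\log n-u\log k_n)}{\log k_n}\to1-\alpha u,\qquad\text{and so}\qquad\int_{t_n}^{\log n}\frac{dt}{L(t)}\to J_\alpha.
\end{equation}

We take $X_i=V(E_i)$ with independent standard exponential $E_i$, and put
\[
W_n=E_{n-k,n}-t_n,\qquad G_n=E_{n,n}-\log n,\qquad Y_n=G_n-W_n.
\]
By R\'enyi's representation, $Y_n$ and $W_n$ are independent, and $E_{n-k,n}$ has the law of $\sum_{i=k+1}^nE_i/i$. Whenever $k\to\infty$ and $k/n\to0$, this gives
\begin{equation}\label{W}
\sqrt k\,W_n\to^dN,\qquad\E e^{\sqrt k|W_n|}=O(1),\qquad\Var W_n=k^{-1}+O(k^{-2}+n^{-1}).
\end{equation}
The distribution functions of $Y_n$ and $G_n$ are $\Lambda_k$ and $\Lambda_n$, where $\Lambda_k(x)=(1-e^{-x}/k)_+^k$. So $\Pp(|G_n|>x)\le2e^{-x}$ for $x>0$, and uniformly on $\mathbb R$
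\begin{equation}\label{Lk}
\Lambda_k(x)=\Lambda(x)-\frac{e^{-x}\Lambda'(x)}{2k}+O(k^{-2}).
\end{equation}
Note that $e^{-x}\Lambda'=\Lambda'+\Lambda''$, that $\Lambda'\le1/e$, and that $\Lambda'+|\Lambda''|\le Ce^{-|x|}$.

The statistic $T_n$ is an increasing affine function of $\Psi_n(G_n)-\zeta_n$, where
\[
\Psi_n(x)=\frac{V(\log n+x)-V(\log n)}{\rho(\log n)},\qquad
\zeta_n=\frac{V(t_n+W_n)-V(t_n)}{\rho(\log n)}.
\]
For a random variable $S$ let $d(S)=\sup_x|\Pp(S\le x)-\Lambda(x)|$. This is the Kolmogorov distance of $\Lambda(S)$ from the uniform law. Therefore, for $\beta>0$,
\begin{equation}\label{couple}
d(S)\le d(S')+\beta+\Pp(|\Lambda(S)-\Lambda(S')|>\beta).
\end{equation}

The equivalence in the first lemma is standard; compare \cite[Lemmas 2 and 3]{Lo}.

\begin{lemma}\label{l1}
(H1) holds if and only if $F\in D(\Lambda)$ and $\rho(t)\to0$. In that case $\liminf\lambda_n\le1$.
\end{lemma}

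\begin{proof}
(H1) says that $e^V$ satisfies \eqref{pi} with some $\tilde\rho$. Then $e^{V(t)}\ge e^{V(t)}-e^{V(t-x)}\sim x\tilde\rho(t)$ for every $x>0$, so $\tilde\rho e^{-V}\to0$. Taking logarithms gives \eqref{pi} with $\rho=\tilde\rho e^{-V}$. The converse follows by exponentiating. If $\rho\to0$, the sequence $\rho(\log n)$ reaches a new minimum infinitely often, and $\lambda_n\le1+o(1)$ at those $n$.
\end{proof}

\begin{lemma}\label{l2}
Let $U$ be independent of $Y_n$ with $\E|U|^3<\infty$, and let $\bar U=U-\E U$. Then
\[
d\big(Y_n+\bar U-\tfrac1{2k}\big)\le C\big(|\Var U-1/k|+\E|\bar U|^3+k^{-3/2}\big).
\]
\end{lemma}

\begin{proof}
By \eqref{Lk} and Taylor's formula, uniformly in $x$,
\[
\E\Lambda_k(x-\bar U)=\Lambda\big(x-\tfrac1{2k}\big)+\tfrac12\big(\Var U-\tfrac1k\big)\Lambda''(x)+O\big(\E|\bar U|^3+k^{-1}\E|\bar U|+k^{-2}\big).
\]
Finally, $k^{-1}|\bar U|\le|\bar U|^3+k^{-3/2}$.
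\end{proof}

\begin{lemma}\label{l3}
Let $F\in D(\Lambda)$, let $(K_\alpha)$ hold, and let $0<\theta\le\log2$. For every large $n$ there is an integer $m\in[n,e^\theta n]$ such that
\[
|V(t_m+x)-V(t_m)|\le C(\alpha,\theta)\,\rho(t_n)\,(|x|+k_n^{-1/2}),\qquad|x|\le1.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the measure $dV$ restricted to $[t_n-2,t_n+3]$. Its mass is at most $6\rho(t_n)$. By the weak-type Hardy--Littlewood maximal inequality, some $s\in[t_n,t_n+(1-\alpha)\theta/2]$ satisfies $\mu[s-y,s+y]\le C(\alpha,\theta)\rho(t_n)y$ for all $y>0$. By \eqref{steps}, some $m\in[n,e^\theta n]$ has $|t_m-s|\le k_n^{-1/2}$. Take $y=|x|+k_n^{-1/2}$.
\end{proof}

\subsection{Proof of Corollary \ref{c1} from the theorems}
If $\lambda_n\not\to1$, Theorem \ref{t1}(i) gives $\limsup\Delta_n\log k_n>0$, so $\limsup k_n\Delta_n=\infty$. If $\lambda_n\to1$, use Theorem \ref{t2} and the fact that $k_m\ge(1+o(1))k_n$ for $n\le m\le2n$. For exponential $X$, $T_n$ is an affine function of $Y_n$, and \eqref{Lk} applies.\qed

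\subsection{Proof of part (i) of Theorem \ref{t1}}
Fix $0<\theta\le\log2$ and $0<\kappa'<\kappa$. For large $t$, Lemma \ref{l3} gives an integer $m=m(t)\in[e^{t-2\theta},e^t]$ with
\[
|\zeta_m|\le C\lambda_m^{-1}(|W_m|+k_m^{-1/2})\quad\text{when }|W_m|\le1.
\]
Since $\lambda_m=k_m^{o(1)}$, \eqref{W} yields $\Pp(|\zeta_m|>k_m^{-1/4})=O(1/k_m)$. So both $\Psi_m(G_m)$ and $\Psi_m(G_m)-\zeta_m$ converge in law to $\Lambda$, and $\Delta_m\to0$.

Choose an increasing affine map $A$ with $d(A(\Psi_m(G_m)-\zeta_m))\le\Delta_m+1/k_m$. Its slope tends to $1$ by convergence of types, so \eqref{couple} gives
\[
d(A(\Psi_m(G_m)))\le\Delta_m+Ck_m^{-1/4}.
\]
This bounds the distance from $F^m$ to a law of Gumbel type. Raise both distribution functions to the power $e^t/m\in[1,e^{2\theta}]$. We obtain an increasing affine map $A_t$ with
\[
\sup_y|F(y)^{e^t}-\Lambda(A_t(y))|\le\beta(t):=e^{2\theta}\big(\Delta_{m(t)}+Ck_{m(t)}^{-1/4}\big)\to0.
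\]
Let $\tilde V(t)=Q(\Lambda(t))$. As $\tilde V(t)=V(t+o(1))$, it satisfies \eqref{pi} with the same $\rho$. At $y=\tilde V(t+x)$ we have $F(y-)^{e^t}\le\Lambda(x)\le F(y)^{e^t}$. Since $\Lambda\circ A_t$ is continuous, it follows that for each fixed $x$
\begin{equation}\label{quant}
|A_t(\tilde V(t+x))-x|\le(1+o(1))\beta(t)/\Lambda'(x).
\end{equation}
In particular the slope of $A_t$ is asymptotic to $1/\rho(t)$.

The closed strips $\{(a,b):\Lambda'(x)|x^2/2-ax-b|\le\kappa'\}$, $x\in\mathbb R$, have empty intersection, and any two of them meet in a compact set. So finitely many, indexed by points $x_i$, already have empty intersection. Finite-dimensional duality gives numbers $c_i$ with
\[
\sum c_i=\sum c_ix_i=0,\qquad\sum c_ix_i^2/2=1,\qquad\sum|c_i|/\Lambda'(x_i)\le1/\kappa'.
\]
Put $R(t)=\sum c_i\int_0^{x_i}\tilde V(t+x)\,dx$. By \eqref{pi}, $R(t)\sim\rho(t)$. Moreover $R$ is locally absolutely continuous, with $R'(t)=\sum c_i\tilde V(t+x_i)$ a.e. By \eqref{quant},
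\[
|R'(t)|/R(t)\le(1+o(1))\beta(t)/\kappa'\quad\text{a.e.}
\]
Let $M_n$ be the maximum in the statement. For $t_n+2\theta\le t\le\log n$ we have $\beta(t)\le(e^{2\theta}+o(1))(M_n+o(1))/L(t)$. Integrating over this interval and using \eqref{L}, we get
\[
|\log\lambda_n|\le(e^{2\theta}J_\alpha/\kappa'+o(1))M_n+o(1).
\]
Now let $\theta\downarrow0$ and $\kappa'\uparrow\kappa$.\qed

\subsection{Proof of part (ii) of Theorem \ref{t1}}
Take any $V$ with $V'=\rho$ for large $t$ and
\begin{equation}\label{extremal}
\gamma(t):=\rho'(t)/\rho(t)\sim\frac{\log\lambda}{J_\alpha L(t)}.
\end{equation}
Since $L(t)\le t$, we have $\rho\to0$, so (H1) and (H2) hold. By \eqref{L}, $\lambda_n\to\lambda$.

Write $\gamma_n=\gamma(\log n)$. Uniformly for $|x|\le(\log k)^{1/4}$ we have $\gamma(\log n+x)\sim\gamma_n$, and hence $\Psi_n(x)=x+(1+o(1))\gamma_nx^2/2$. Let $(a,b)$ attain the minimum that defines $\kappa$, and put $A(y)=(1-a\gamma_n)y-b\gamma_n$. On the same range,
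\[
A(\Psi_n(x))-x=\gamma_n(x^2/2-ax-b)+o(\gamma_n)x^2,
\]
so that $|\Lambda(A(\Psi_n(x)))-\Lambda(x)|\le(\kappa+o(1))|\gamma_n|$. Outside an event of probability $o(1/\log k)$, we have $|G_n|\le(\log k)^{1/4}$ and $|\zeta_n|\le C|W_n|\le k^{-1/4}$. Since $d(G_n)=O(1/n)$, \eqref{couple} gives $\Delta_n\le(\kappa+o(1))|\gamma_n|$. This is the reverse of \eqref{logbound}.\qed

\subsection{A local expansion}\label{local}
In this subsection $F\in D(\Lambda)$, and $(K_\alpha)$ and $(Kr(\lambda))$ hold with $0<\lambda<\infty$. We treat all sample sizes $m\in[n,2n]$ together, and all estimates are uniform in $m$. Put
\[
\ep=k_n^{-1/2},\quad h=h_m=\log(m/n),\quad\nu_m=W_m/\ep,\quad
v_m(z)=\frac{V(t_m+\ep z)-V(t_m)}{\ep\,\rho(\log n)}.
\]
Here and in the proof of Theorem \ref{t2}, we condition $W_m$ on $|W_m|\le\ep^{1/2}$. By \eqref{W} this changes probabilities by $o(\ep^2)$, and $W_m$ remains independent of $Y_m$. All moments of $\nu_m$ are bounded, and $e^{\alpha h/2}\nu_m\to^dN$.

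Let $\xi_m=v_m(\nu_m)-\E v_m(\nu_m)$. By \eqref{pi} at $t=t_n$, the variable $\ep|\xi_m|$ is bounded by a deterministic $o(1)$. By \eqref{pi} at $t=\log n$,
\[
H_n(x):=H\big(V(\log n)+\rho(\log n)x\big)-\log n\to x
\]
locally uniformly. The variable $S_m=\Psi_n(h+Y_m+W_m)-\ep\xi_m$ is an increasing affine function of $T_m$. By independence, for every real $x$,
\begin{equation}\label{exact}
\Pp(S_m\le x)=\E\Lambda_{k_m}(Z_m(x)),\qquad Z_m(x)=H_n(x+\ep\xi_m)-h-\ep\nu_m.
\end{equation}
For bounded $x$, $|Z_m(x)-(x-h)|$ is bounded by a deterministic $o(1)$. Hence $\Delta_m\to0$, and there are affine maps $A_m$ with $A_m(x)-(x-h)\to0$ and
\begin{equation}\label{Am}
\sup_x|\Pp(S_m\le x)-\Lambda(A_m(x))|\le\Delta_m+o(\ep^2).
\end{equation}
In \eqref{exact}, use \eqref{Lk}, expand $\Lambda$ to second order about $\E Z_m(x)$, and apply $\Lambda^{-1}$. For $|x|\le3$ this gives
\begin{multline}\label{point}
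\E Z_m(x)+\tfrac12\big(e^{h-x}-1+o(1)\big)\Var Z_m(x)-\frac{e^{h-x}}{2k_m}\\
=A_m(x)+O(\Delta_m)+o(\ep^2).
\end{multline}

Call $\psi$ a \emph{test function} if it is $C^2$, is supported in $[-2,2]$, and satisfies $\int\psi=\int x\psi=0$. Since $\E\xi_m=0$, Taylor's formula for $\psi$ gives
\[
\int\psi\,\E Z_m=\E\int\psi(x-\ep\xi_m)(H_n(x)-x)\,dx=\int\psi H_n+o(\ep^2)\E\xi_m^2.
\]
Integrating \eqref{point} against $\psi$ therefore removes the norming constants:
\begin{multline}\label{tested}
\int\psi H_n+\frac12\int\psi(x)\big(e^{h-x}-1+o(1)\big)\Var Z_m(x)\,dx-\frac{e^h}{2k_m}\int\psi(x)e^{-x}dx\\
=O(\Delta_m)+o(\ep^2)(1+\E\xi_m^2).
\end{multline}
This holds uniformly over test functions of bounded $C^2$ norm.

\begin{lemma}\label{l4}
Let $m_0\in[n,2n]$ be given by Lemma \ref{l3}, and let $B_n=A_{m_0}+h_{m_0}$. Then
\[
\sup_{|x|\le4}|H_n(x)-B_n(x)|\le C(\ep+\Delta_{m_0}),\qquad\Big|\int\psi H_n\Big|\le C(\ep^2+\Delta_{m_0}),
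\]
uniformly over test functions $\psi$ of bounded $C^2$ norm.
\end{lemma}

\begin{proof}
We use the smoothing argument of Berry and Esseen. Write $\xi=\xi_{m_0}$. By Lemma \ref{l3}, $\E\xi^2\le C$, so $\Pp(|\xi|\le q)\ge3/4$ for a constant $q$. Let
\[
f(x)=\Lambda(H_n(x)-h_{m_0})-\Lambda(A_{m_0}(x)),\qquad M=\sup|f|.
\]
Thus $f$ is a nondecreasing function minus a $1$-Lipschitz one. By \eqref{Lk}, \eqref{exact} and \eqref{Am}, $|\E f(x+\ep\xi)|\le C(\ep+\Delta_{m_0})$ for all real $x$.

If $f(x)>0$, then $f\ge f(x)-2q\ep$ on $[x,x+2q\ep]$, and so
\[
\E f(x+q\ep+\ep\xi)\ge\tfrac34f(x)-2q\ep-\tfrac14M.
\]
If $f(x)<0$, argue in the same way on $[x-2q\ep,x]$. Hence $M/2\le2q\ep+C(\ep+\Delta_{m_0})$. Applying $\Lambda^{-1}$ gives the first bound.

The first bound implies $\Var Z_{m_0}(x)\le C(\ep^2+\Delta_{m_0}^2)$ for $|x|\le3$. The second now follows from \eqref{tested}.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
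We need the fact that, among functions of linear growth, only affine ones stabilize the variance of a normal location family exactly. We include a proof, without claiming priority.

\begin{lemma}\label{l5}
Let $w:\mathbb R\to\mathbb R$ be measurable with $|w(x)|\le C(1+|x|)$. If $\Var w(x+N)=c$ for all real $x$, then $w$ is a.e.\ equal to an affine function.
\end{lemma}

\begin{proof}
Let $\phi$ be the standard normal density, so that $|\phi(x+iy)|=\phi(x)e^{y^2/2}$. For $f$ of polynomial growth, $Pf(z)=\int f(t)\phi(z-t)\,dt$ is entire and determines $f$ a.e. With $u=Pw$, the hypothesis gives $u^2=P(w^2)-c$ on $\mathbb C$. We claim that, for some $K\ge c$ and all integers $j\ge2$,
\begin{equation}\label{boot}
|u(x+iy)|^2\le K(j-1)(2j+x^2)e^{y^2/j}.
\end{equation}
For $j=2$ this follows from $|P(w^2)(x+iy)|\le e^{y^2/2}P(w^2)(x)$.

Assume \eqref{boot} for some $j$. Since $\E e^{(y+N)^2/(2j)}=(1-1/j)^{-1/2}e^{y^2/(2j-2)}$, the function $\tilde w(z)=\E u(z+iN)$ is entire and
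\[
|\tilde w(x+iy)|^2\le Kj(2j+x^2)e^{y^2/(j-1)}.
\]
Let $N'$ be an independent copy of $N$. The mean value property gives $P\tilde w(x)=\E u(x+N'+iN)=u(x)$, so $\tilde w=w$ a.e.\ on $\mathbb R$. In the integral $P(w^2)(x+iy)=\int\tilde w(t)^2\phi(x+iy-t)\,dt$, move the line of integration to height $y'=y(j-1)/(j+1)$. Since
\[
\frac{(y-y')^2}2+\frac{y'^2}{j-1}=\frac{y^2}{j+1},
\]
we get $|P(w^2)(x+iy)|\le Kj(2j+1+x^2)e^{y^2/(j+1)}$. Adding $c\le K$ proves \eqref{boot} for $j+1$.

The choice $j=[y^2]+2$ shows that $u$ has polynomial growth on $\mathbb C$, so it is a polynomial. It grows at most linearly on $\mathbb R$, so it is affine. Then $Pw=u=Pu$, and $w=u$ a.e.
\end{proof}

We keep the setting of Subsection \ref{local}. Suppose that
\begin{equation}\label{absurd}
\max_{n\le m\le2n}\Delta_m=o(\ep^2)
\end{equation}
along a subsequence of $n$, along which all limits are now taken. We shall deduce that $\lambda=1/2$.

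\medskip\noindent\textbf{Step 1: the variances of $\xi_m$ are bounded.}
By Lemma \ref{l4}, $H_n=B_n+\ep\eta_n$ with $|\eta_n|\le C$ on $[-4,4]$. Let $\beta_n\to1$ be the slope of $B_n$. For $|x|\le3$,
\begin{equation}\label{Z}
Z_m(x)=B_n(x)-h+\ep\big(\beta_n\xi_m-\nu_m+\eta_n(x+\ep\xi_m)\big).
\end{equation}
Hence $\ep^{-2}\Var Z_m(x)=\beta_n^2\E\xi_m^2+O(1+(\E\xi_m^2)^{1/2})$.

Fix a test function $\psi$ with $\int\psi(x)e^{-x}dx=1$. By Lemma \ref{l4}, $\int\psi H_n=O(\ep^2)$. Dividing \eqref{tested} by $\ep^2$, we find
\[
(e^h+o(1))\E\xi_m^2=O(1+(\E\xi_m^2)^{1/2}).
\]
Thus $\E\xi_m^2\le C$ for all $m\in[n,2n]$.

\medskip\noindent\textbf{Step 2: a variance identity.}
Let $\varphi$ be $C^1$ and supported in $[-2,2]$. Changing variables and using $\ep\xi_m=o(1)$, we have, with a deterministic bound on the error,
\begin{equation}\label{shift}
\int\varphi(x)\eta_n(x+\ep\xi_m)^j\,dx=\int\varphi\,\eta_n^j+o(1),\qquad j=1,2.
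\end{equation}
By Step 1 and \eqref{point}, $\E Z_m=A_m+O(\ep^2)$ on $[-3,3]$. Since $\E\nu_m\to0$, \eqref{Z} gives
\[
\E\eta_n(x+\ep\xi_m)=l_m(x)+o(1),\qquad l_m=(A_m+h_m-B_n)/\ep.
\]
The function $l_m$ is affine, and $l_{m_0}=0$. By \eqref{shift}, $\int\varphi\,l_m=\int\varphi\,l_{m_0}+o(1)=o(1)$ for each $\varphi$. So both coefficients of $l_m$ tend to $0$, and
\begin{equation}\label{mean}
\E\eta_n(x+\ep\xi_m)\to0\quad\text{uniformly for }|x|\le3,\ n\le m\le2n.
\end{equation}
Now expand the variance of \eqref{Z} and integrate against $\varphi$. The covariance term is $o(1)$ by \eqref{shift} with $j=1$. The term in $\eta_n$ alone is evaluated by \eqref{mean} and by \eqref{shift} with $j=2$. The result is
\[
\ep^{-2}\int\varphi\Var Z_m=\Var(\xi_m-\nu_m)\int\varphi+\int\varphi\,\eta_n^2+o(1).
\]
Use this in \eqref{tested} with $\varphi=\psi$ and with $\varphi(x)=\psi(x)e^{-x}$. As $k_n/k_m=e^{-\alpha h}+o(1)$,
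\[
\Var(\xi_m-\nu_m)=e^{-\alpha h}+a_ne^{-h}-b_n+o(1),
\]
where
\[
a_n=\int\psi\eta_n^2-2\ep^{-2}\int\psi H_n,\qquad b_n=\int\psi(x)e^{-x}\eta_n(x)^2\,dx.
\]
These numbers are bounded and do not depend on $m$. Pass to a subsequence on which $a_n\to a$ and $b_n\to b$. Then
\begin{equation}\label{var}
\Var(\xi_m-\nu_m)=e^{-\alpha h}\Theta(h)+o(1),\qquad\Theta(h)=1+ae^{-(1-\alpha)h}-be^{\alpha h}.
\end{equation}

\medskip\noindent\textbf{Step 3: $V$ is asymptotically affine at scale $\ep$.}
We claim the following. Every sequence $m=m(n)$ with $h_m\to h_0\in(0,\log2)$ has a subsequence along which
\begin{equation}\label{blow}
v_m(z)\to sz\ \text{ locally uniformly},\qquad s\ge0,\quad(s-1)^2=\Theta(h_0).
\end{equation}
Since $v_m$ is nondecreasing,
\[
\E\xi_m^2\ge\Pp(\nu_m>2)\,\Pp(\nu_m<-2)\,(v_m(2)-v_m(-2))^2.
\]
So $v_m(2)-v_m(-2)\le C$ for all $m\in[n,2n]$. By \eqref{steps}, each point of $[t_n,t_{2n}]$ is within $o(\ep)$ of some $t_m$. Therefore $V$ increases by at most $C\ep\rho(\log n)$ on every subinterval of length $\ep$. For our sequence $m(n)$, this gives
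\[
|v_m(z)|\le C(1+|z|),\qquad|z|\le2\ep^{-1/2}.
\]
By Helly's theorem, a subsequence of $v_m$ converges, at continuity points, to a nondecreasing function $v$ of at most linear growth.

Fix $z\in\mathbb R$. By \eqref{steps} we can choose $m'\in[n,2n]$ with $z_n=(t_{m'}-t_m)/\ep\to z$, and then $h_{m'}\to h_0$. Up to an additive constant, $\xi_{m'}$ equals $v_m(z_n+\nu_{m'})$. Also $\nu_{m'}\to^d\sigma N$ with $\sigma=e^{-\alpha h_0/2}$. The linear bound makes the squares uniformly integrable, so \eqref{var} for $m'$ yields
\[
\Var\big(v(z+\sigma N)-\sigma N\big)=\sigma^2\Theta(h_0)\qquad\text{for every }z\in\mathbb R.
\]
Apply Lemma \ref{l5} to $w(x)=v(\sigma x)-\sigma x$. The monotone function $v$ is affine a.e., hence everywhere, and the convergence is then locally uniform. Since $v_m(0)=0$, \eqref{blow} follows.

\medskip\noindent\textbf{Step 4: $b=0$.}
Work along one sequence for which \eqref{blow} holds, so that $\xi_m\to^ds\sigma N$. Let $x_n\in[-2,2]$ be arbitrary. The functions $z\mapsto\eta_n(x_n+\ep z)$ are uniformly bounded for $|z|\le2/\ep$, and they become nondecreasing when $\beta_nz$ is added. Let $\eta$ be any Helly limit. It is bounded, and $\eta(z)+z$ is nondecreasing.

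If $s>0$, \eqref{mean} gives $\E\eta(z+s\sigma N)=0$ for all $z$, so $\eta=0$ a.e. If $s=0$, \eqref{mean} gives $\eta=0$ at its continuity points. In both cases monotonicity forces $\eta\equiv0$, and so $\eta_n(x_n)\to0$. Thus $\eta_n\to0$ uniformly on $[-2,2]$ along this sequence, and $b=0$.

\medskip\noindent\textbf{Step 5: comparison with the average slope.}
Now $\Theta(h)=1+ae^{-(1-\alpha)h}$ is nonnegative on $(0,\log2)$, and it is either strictly monotone or identically $1$. Hence it is positive there. Put $s_m=v_m(1)$. By Step 3, uniformly over all $m$ with $h_m\in[0.1,0.6]$,
\[
|s_m-1|=\sqrt{\Theta(h_m)}+o(1),\qquad\sup_{|z|\le2}|v_m(z)-s_mz|\to0.
\]
The second relation and \eqref{steps} give $s_{m+1}-s_m\to0$ uniformly. So $s_m-1$ has the same sign for all these $m$. Along a further subsequence this sign does not depend on $n$. Using \eqref{steps} again, we obtain
\[
V(t+\ep)-V(t)=\ep\rho(\log n)\big(1\pm\sqrt{\Theta(h)}+o(1)\big)
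\]
uniformly for $t=t_n+(1-\alpha)h$ with real $h\in[0.2,0.5]$. Sum over consecutive intervals of length $\ep$. For $0.2\le h'<h''\le0.5$,
\[
\frac{V(t_n+(1-\alpha)h'')-V(t_n+(1-\alpha)h')}{(1-\alpha)\rho(\log n)}\to\int_{h'}^{h''}\big(1\pm\sqrt{\Theta(h)}\big)\,dh.
\]
By \eqref{pi}, the left side tends to $(h''-h')/\lambda$. Thus $1\pm\sqrt\Theta=1/\lambda$ on an interval. Since $\alpha<1$, this forces $a=0$ and $\Theta=1$, so $1/\lambda\in\{0,2\}$. As $\lambda$ is finite, $\lambda=1/2$.

\medskip\noindent\textbf{Step 6: the constant does not depend on $F$ or $k$.}
Lemma \ref{l3}, Subsection \ref{local} and Steps 1--5 use the pair $(F,k)$ only through \eqref{absurd} and the following limits:
\begin{itemize}
\item $k_n\to\infty$, $k_n/n\to0$ and $\lambda_n\to\lambda$;
\item $k_m/k_n-(m/n)^\alpha\to0$ and $(k_{m+1}-k_m)/\sqrt{k_m}\to0$, uniformly for $n\le m\le2n$;
\item the first relation in \eqref{pi}, locally uniformly, at $t=\log n$ and at $t=t_n$.
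\end{itemize}
They therefore remain valid if $(F,k)$ varies with $n$ while these limits hold.

If no constant $c(\alpha,\lambda)>0$ existed, there would be pairs $(F^{(j)},k^{(j)})$ for which the lower limit in the theorem is less than $1/j$. For the $j$-th pair choose $n_j$ so large that $k_{n_j}\ge j$, that the other limits above hold within $1/j$ (for $|x|\le j$ in \eqref{pi}), and that $k_{n_j}\max_{n_j\le m\le2n_j}\Delta_m<1/j$. Along this diagonal sequence we get $\lambda=1/2$, a contradiction.\qed

\subsection{Proof of Theorem \ref{t3}}\leavevmode

\medskip\noindent\textbf{Necessity in (i).}
Theorem \ref{t2} and the monotonicity of $\delta_n$ give $1/k_n=O(\delta_n)$. Let $\chi$ be a smooth probability density supported in $[-1,1]$. For $n=2^j$ large, put $y_j=V(\log n)$, $\rho_j=\rho(\log n)$ and
\[
\sigma_j=-\rho_j^{-1}\int\chi'(x)H(y_j+\rho_jx)\,dx.
\]
Then $\rho_j\sigma_j=-\int\chi'H_n\to1$. Let $p_j=(y_{j+1}-y_j)/\rho_j\to\log2$ and $q_j=\rho_{j+1}/\rho_j\to1$. A change of variables gives
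\[
\rho_j(\sigma_{j+1}-\sigma_j)=\int\psi_jH_n,\qquad\psi_j(x)=\chi'(x)-q_j^{-2}\chi'\big((x-p_j)/q_j\big).
\]
Each $\psi_j$ is the derivative of a difference of two probability densities. So for large $j$ the $\psi_j$ are test functions of bounded $C^2$ norm, and Lemma \ref{l4} gives $|\sigma_{j+1}/\sigma_j-1|\le C\delta_{2^j}$.

If $\sum\delta_n/n<\infty$, then $\sum\delta_{2^j}<\infty$. So $\sigma_j$, and with it $\rho_j$, has a finite positive limit. This contradicts Lemma \ref{l1}.

\medskip\noindent\textbf{Sufficiency in (i).}
Let $f(t)=\min(\delta_{\lceil e^{2t}\rceil},1/t)$ for $t\ge1$, and $f=0$ on $(0,1)$. The nonincreasing function $\delta_{\lceil e^{2t}\rceil}$ has infinite integral. By Cauchy's condensation test, so has $f$. Put
\[
\rho(t)=\Big(1+\int_0^tf\Big)^{-1},\qquad V(t)=\int_0^t\rho.
\]
Then $\rho\to0$ and $\rho'/\rho=-f\rho=o(1/t)$ a.e. So (H1) and (H2) hold. So does $(Kr(1))$, because $t_n\sim(1-\alpha)\log n$.

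We have $|\rho'/\rho|\le\delta_n$ on $[\frac12\log n,\infty)$. Hence, for large $n$,
\[
|\Psi_n(x)-x|\le\delta_nx^2\qquad\text{if }|x|\le\delta_n^{-1/2}\text{ and }x\ge-\tfrac12\log n.
\]
Let $\Omega_n$ be the event that $G_n$ lies in this range and $|W_n|\le1$. Its complement has probability $O(\delta_n+1/k)=O(\delta_n)$.

Let $U=(W_n-\zeta_n)1_{\{|W_n|\le1\}}$, so that $|U|\le C|W_n|$. Put $c_n=\E U+1/(2k)$ and
\[
S'=Y_n+U-c_n,\qquad S=\Psi_n(G_n)-\zeta_n-c_n.
\]
By Lemma \ref{l2}, $d(S')=O(1/k)$. On $\Omega_n$ we have $S-S'=\Psi_n(G_n)-G_n$, and both $S$ and $S'$ are within a constant of $G_n$. There,
\[
|\Lambda(S)-\Lambda(S')|\le C\delta_nG_n^2e^{-|G_n|}\le C\delta_n.
\]
By \eqref{couple}, $\Delta_n=O(\delta_n)$.

\medskip\noindent\textbf{Part (ii).}
Sufficiency follows from Theorem \ref{t1}(ii). For necessity, given a large $n$, choose $n'$ with $n\le n'/k_{n'}\le2n$; this is possible by \eqref{steps}. For $n'/k_{n'}\le m\le n'$ we have $\Delta_m\le C\delta_n$, and $\log k_m\le C\log k_n$ by \eqref{L}. Theorem \ref{t1}(i), applied at $n'$, gives $|\log\lambda|\le C\delta_n\log k_n+o(1)$.\qed

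\subsection{Proof of Corollary \ref{c2}}
In 1) and 2), the rate in question implies $\Delta_n\log k_n\to0$. So $\lambda_n\to1$ by Theorem \ref{t1}(i), and both assertions follow from Theorem \ref{t3}(i).

In 3), $V(t)=\log t$ and $\rho(t)=1/t$, so $\lambda=1/2$. Since $J_{1/2}=2\log2$ and $L(t)\sim t/2$, condition \eqref{extremal} holds. Thus \eqref{logbound} is an equality, with right side $\kappa/2$.\qed

\section{Examples}\label{sec3}

The following three examples prove Theorem \ref{t4}.

\subsection{The value $\lambda=1/2$}
Let $k=[n^{1/2}]$. Choose a positive $C^1$ function $\rho$ with $\rho=1$ on $(0,1.9]$ and $\rho(2t)=\rho(t)/2$ for $t\ge1$, and let $V(t)=\int_0^t\rho$. Then $\rho\to0$, $\rho'/\rho=O(1/t)$ and $t_n=\frac12\log n+o(1)$. So (H1), (H2) and $(Kr(1/2))$ hold.

Take $n$ with $1.01\le2^{-j}\log n\le1.05$ for an integer $j$. Outside an event of probability $O(n^{-3/4})$, we have
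\[
2^j\le E_{n,n}\le1.9\cdot2^j,\qquad2^{j-1}\le E_{n-k,n}\le1.9\cdot2^{j-1}.
\]
Indeed, the main contribution is $\Pp(E_{n,n}>1.9\cdot2^j)\le n^{1-1.9/1.05}$. On these two intervals $V$ has slopes $2^{-j}$ and $2^{1-j}$, so
\[
\Psi_n(G_n)-\zeta_n=G_n-2W_n=Y_n-W_n.
\]
By \eqref{W}, $\Var W_n=1/k+O(k^{-2})$. Lemma \ref{l2} with $U=-W_n$ gives $\Delta_n=O(k^{-3/2})$. These values of $n$ include infinitely many whole blocks $[n,2n]$.

\subsection{The Zipf law}
Here $X_i=\log[e^{E_i}]$. Since $0\le t-\log[e^t]\le2e^{-t}$, \eqref{pi} holds with $\rho=1$.

Write $\{x\}$ for the fractional part of $x$. The function $\sigma\mapsto\Var\{\sigma N\}$ is continuous on $(0,\infty)$, is at most $1/4$, and tends to $1/4$ as $\sigma\downarrow0$. So there is $\sigma>0$ with
\[
\Var\{\sigma N\}=\sigma^2.
\]
For large $n$ put $j_n=[(\sigma^2n)^{1/3}]$ and $k_n=[n/j_n]$. Then
\[
k_n\sim(n/\sigma)^{2/3},\quad j_n/\sqrt{k_n}\to\sigma,\quad n/k_n-j_n\to0,\quad k_{n+1}-k_n=O(\sqrt{k_n}).
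\]
Let $\tau=E_{n-k,n}$ and $U=\tau-\log[e^\tau]$. By \eqref{W}, $e^\tau-j_n\to^d\sigma N$, and so $j_nU\to^d\{\sigma N\}$. Also $0\le j_nU\le Ce^{-W_n}$, so $j_nU$ has bounded third moments. Hence $k\Var U\to1$ and $\E U^3=O(k^{-3/2})$.

We have $X_{n,n}-X_{n-k,n}=\log k+Y_n+U-U'$, where $0\le U'\le2e^{-E_{n,n}}$. Thus $\Pp(U'>4n^{-1}\log n)\le n^{-2}$. Lemma \ref{l2} and \eqref{couple} give
\[
\Delta_n=o(1/k)+O(n^{-1}\log n)=o(1/k).
\]
By Corollary \ref{c1}, this rate is lost if $k_n$ is replaced by the equivalent sequence $[(n/\sigma)^{2/3}]$.

\subsection{A sequence of index one}
Let $k=[n/\log n]$ and $V(t)=t-\frac12te^{-t}$. This function is strictly increasing on $(0,\infty)$ and satisfies \eqref{pi} with $\rho=1$. Put
\[
g(y)=\frac{(\log n+y)e^{-y}}{2n},\qquad U=\tfrac12\tau e^{-\tau},\quad\tau=E_{n-k,n}.
\]
Then $X_{n,n}-X_{n-k,n}=\log k+Y_n-g(G_n)+U$. Outside an event of probability $O(n^{-2})$ we have $e^{-Y_n}\le2\log n$ and $|W_n|\le n^{-1/3}$, and then $|g(G_n)-g(Y_n)|=o(1/n)$. By \eqref{couple}, we may replace $g(G_n)$ by $g(Y_n)$.

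The map $y\mapsto y-g(y)=V(\log n+y)-\log n$ is strictly increasing. Since $1/k=n^{-1}\log n+o(1/n)$, Taylor's formula and \eqref{Lk} give
\[
\Lambda(y-g(y))=\Lambda(y)-\frac{e^{-y}\Lambda'(y)}{2k}+O(1/n)=\Lambda_k(y)+O(1/n)
\]
uniformly for $e^{-y}\le2\log n$. Both sides are $O(1/n)$ at the left end of this range, so $d(Y_n-g(Y_n))=O(1/n)$.

Adding the independent centered variable $U-\E U$ increases this distance by at most $C\Var U$. By \eqref{W}, $\Var U=O(t_n^2e^{-2t_n}/k)=o(1/n)$. Hence $\Delta_n=O(1/n)$.\qed

\section{Conclusions}\label{sec4}

For sequences satisfying $(K_\alpha)$, no distribution in $D(\Lambda)$ and no choice of norming constants makes the error of the Gumbel approximation to $T_n$ of order $o(1/k)$. This contrasts with the maximum alone, for which every exponential rate occurs. Lo's hypotheses impose further limits. Condition (H1) excludes the rate $(\log n)^{-p}$ for $p>1$, and $\lambda\ne1$ excludes $o(1/\log k)$. For $k=[(\log n)^\ell]$, the best power of $\log n$ under (H1) is $(\log n)^{-\min(\ell,1)}$.

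Our lower bounds apply to the largest error over a block of sample sizes, not to each individual $n$. The constant in Theorem \ref{t1} is the best possible for $0<\lambda<1$. The constant $c(\alpha,\lambda)$ in Theorem \ref{t2} comes from a compactness argument, and we have not determined its best value.

\begin{thebibliography}{99}

\bibitem{BH78} A. A. Balkema and L. de Haan (1978). Limit distributions for order statistics I, II. \emph{Theory Probab. Appl.} 23, 77--92 and 341--358.

\bibitem{BH90} A. A. Balkema and L. de Haan (1990). A convergence rate in extreme-value theory. \emph{J. Appl. Probab.} 27, 577--585.

\bibitem{Cohen} J. P. Cohen (1982). Convergence rates for the ultimate and penultimate approximations in extreme-value theory. \emph{Adv. Appl. Probab.} 14, 833--854.

\bibitem{FM} M. Falk and F. Marohn (1993). Von Mises conditions revisited. \emph{Ann. Probab.} 21, 1310--1328.

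\bibitem{HF} L. de Haan and A. Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer, New York.

\bibitem{HR80} L. de Haan and S. I. Resnick (1980). A simple asymptotic estimate for the index of a stable distribution. \emph{J. Roy. Statist. Soc. Ser. B} 42, 83--87.

\bibitem{HR96} L. de Haan and S. I. Resnick (1996). Second-order regular variation and rates of convergence in extreme-value theory. \emph{Ann. Probab.} 24, 97--124.

\bibitem{Hall} P. Hall (1979). On the rate of convergence of normal extremes. \emph{J. Appl. Probab.} 16, 433--439.

\bibitem{Lo} G. S. Lo (2014). The weak limiting behavior of the de Haan--Resnick estimator of the exponent of a stable distribution. arXiv:1405.6751.

\bibitem{MT} Y. Ma and B. Tian (2025). Revisit on the convergence rate of normal extremes. arXiv:2507.09496.

\bibitem{Ro} H. Rootz\'en (1984). Attainable rates of convergence of maxima. \emph{Statist. Probab. Lett.} 2, 219--221.

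\end{thebibliography}

\end{document}
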